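\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Mm}{\mathfrak M}
\newcommand{\ent}{\mathsf e_\gamma}
\newcommand{\pred}{\mathsf p}
\newcommand{\1}{\mathbf 1}
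\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{De-flooring Beyond Euclidean Geometry:\\
When the Gaussian Width Barrier Can Be Broken\\ Without Knowing the Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many weak covariate directions can make the Gaussian width of a regression
class arbitrarily large while adding little to its metric entropy at any fixed
resolution. In Euclidean geometry this is the spectral floor, which can be
subtracted. We ask in which geometries it can be removed when the covariance
is unknown. Consider Gaussian linear regression with unit noise over the unit
$\ell_q$ ball, and all covariances under which that ball has entropy numbers
at most $N^{-1/\gamma}$, where $\gamma>2$. With known covariance, risk of
order $n^{-2/(2+\gamma)}$ is attainable in every dimension. With unknown
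covariance, we prove that the minimax prediction risk, maximized over the
dimension, has this order if $q\in\{2,\frac43,\frac65,\ldots\}$ and
$\gamma<2q$. In every other case it equals the worst-case risk of predicting
zero, at every sample size. More generally, for any family of covariate norms
closed under $\ell_s$-sums, learning is possible exactly when the $s$th power
of the norm is uniformly equivalent to a polynomial and $\gamma<2s/(s-1)$.
This covers group and Schatten balls. The upper bound uses a one-pass mirror
descent whose potential omits every term that repeats an observation. Its
analysis rests on a new entropy inequality for Gaussian chaos, and also gives
dimension-free bounds for sub-Gaussian designs and convex Lipschitz losses.
For $\ell_q$ balls with $q>1$, failure already occurs in dimension polynomial
in $n$, except possibly at $\gamma=2q$.
\end{abstract}

\section{Introduction}
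\label{sec:intro}

A long tail of weak covariates can spoil a regression method without carrying
any signal. For principal component regression (PCR), the tail adds an almost
constant floor to the eigenvalues of the sample Gram matrix.
\citet{zhao2026defloored} shows that the resulting bias survives every choice
of rank, and that subtracting the floor removes it. The floor is proportional
to the sum of the tail eigenvalues, while the cost of subtraction depends only
on the sum of their squares. Thus a quantity that limits PCR need not limit
prediction.

The same quantity appears in every geometry. Suppose that covariates are
measured in a norm $\norm\cdot$ and that the coefficient lies in the dual unit
ball $B_*$. For $x\sim N(0,\Sigma)$, the Gaussian width of the class is
$\E\norm x$, whose square is comparable to $\tr\Sigma$ in the Euclidean case.
Widths govern the standard guarantees for least squares and for minimum-norm
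interpolation. A learner who knows $\Sigma$ can avoid them, by replacing
$B_*$ with a net in the prediction metric and paying only for metric entropy
\citep{yang1999,mendelson2017}. If the entropy at radius $r$ is of order
$r^{-\gamma}$, this gives risk $n^{-2/(2+\gamma)}$. Beyond the Donsker
threshold $\gamma=2$, the entropy condition no longer bounds the width. Can a
learner who does not know $\Sigma$ still attain the entropy rate?

The answer depends on the algebraic form of the norm. For the $\ell_q$ ball
and $\gamma>2$, we show that the minimax prediction risk, maximized over the
dimension, is
\begin{equation}
\begin{cases}
\text{of order }n^{-2/(2+\gamma)},&
\text{if $q/(q-1)$ is an even integer and $\gamma<2q$},\\
\text{exactly }1,&\text{otherwise}.
\end{cases}
\label{eq:intro}
\end{equation}
Here $1$ is the worst-case risk of predicting zero. Not knowing the covariance
therefore either costs a constant factor or makes the sample useless. At
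$q=2$, the thresholds $\gamma=2$ and $\gamma=4$ are the boundaries for
summability of the eigenvalues and of their squares. The Euclidean
phenomenon is the first of a sequence $q=2,\frac43,\frac65,\ldots$, and it has
no counterpart for $q=1$ or $q=\frac32$.

There are three contributions.
\begin{enumerate}[leftmargin=2em,itemsep=0.35em]
\item We construct \emph{de-floored mirror descent} for every norm whose $k$th
power is equivalent to a homogeneous polynomial. For $2<\gamma<2k/(k-1)$ and
Gaussian design, it attains the known-covariance rate after one screening
step. For sub-Gaussian designs and convex Lipschitz losses, its excess risk is
$O(n^{-1/\gamma})$ in the same range, with no model for the response. Neither
bound involves the dimension or the width.

\item We prove that the polynomial structure and the range of $\gamma$ are both
necessary, for every family of norms closed under $\ell_s$-sums. The lower
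bounds apply to all predictors, including nonlinear ones. For $\ell_q$ balls
with $q>1$ they need only polynomial dimension, except possibly at
$\gamma=2q$.

\item We prove an entropy inequality for Gaussian chaos. Dudley's bound
controls the norm of a Gaussian vector when $\gamma<2$. Our inequality
controls any bounded $k$-linear form in independent copies of that vector,
uniformly over a large set of shifts, when $2<\gamma<2k/(k-1)$.
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:related} compares the problem with earlier work, and
Section~\ref{sec:setup} introduces the model and the estimator. The upper
bounds are in Section~\ref{sec:upper} and the classification is in
Section~\ref{sec:boundary}. Section~\ref{sec:discussion} discusses their
scope. All proofs are in Appendix~\ref{app:proofs}.

\section{Related work and the scope of the novelty}
\label{sec:related}

\subsection{Design regimes in earlier theory}

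\paragraph*{Regime A: the width is controlled}
For sub-Gaussian classes, \citet{lecue2013} bound the error of least squares
by fixed points of localized Gaussian widths. Their bound gives the entropy
rate when $\gamma<2$. Benign-overfitting theory pays for the tail trace
\citep{bartlett2020} or, for a general norm, the tail width
\citep{koehler2021}. Least squares can be suboptimal on non-Donsker classes
\citep{birge1993,kur2020}.

\paragraph*{Regime B: the metric is available}
\citet{yang1999} derive minimax rates from entropy in a known metric.
\citet{mendelson2017} breaks the Gaussian complexity barrier by minimizing
over a separated set in the population $L_2$ metric, which the procedure must
know. \citet{bartl2025} assume an approximate distance oracle.
\citet{rakhlin2017} need no knowledge of the design, but work with bounded
classes and bounds on the \emph{empirical} entropy. Such a bound is not
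available here, since weak directions that are negligible in the population
can be very rich on the sample. For binary concept classes,
\citet{dudley1994} showed by example that a uniform bound on population
entropy need not imply learnability.

\paragraph*{Regime C: the geometry is Euclidean}
Implicit shrinkage by the tail can be offset by negative ridge
\citep{tsigler2023}, by de-floored PCR \citep{zhao2026defloored}, and by
negative-shifted gradient descent \citep{zhao2026negative}. \citet{wu2025}
give an example of the same kind in which stochastic gradient descent beats
gradient descent. \citet{kim2026} show that PCR is optimal up to constants
among monotone spectral filters. These analyses rely on the eigenbasis of
$\Sigma$, which a general norm does not respect.

\subsection{The remaining regime}

We assume a population entropy bound and nothing else about the covariance.
The metric is unknown, the width may be arbitrarily large, and the norm need
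not be Euclidean. Table~\ref{tab:regimes} shows the outcome for $\ell_q$
balls.

\begin{table}[!tbp]
\centering
\small
\caption{Prediction risk attainable uniformly in the dimension over the
$\ell_q$ ball. The lower right two-by-two block is proved here, with matching
lower bounds.}
\label{tab:regimes}
\vspace{0.35em}
\begin{tabular}{lccc}
\toprule
& $\gamma<2$ & $2<\gamma<2q$ & $\gamma>2$ and $\gamma\ge2q$\\
\midrule
Known covariance, any $q$
& $n^{-2/(2+\gamma)}$ & $n^{-2/(2+\gamma)}$ & $n^{-2/(2+\gamma)}$\\
Unknown, $q\in\{2,\frac43,\frac65,\ldots\}$
& $n^{-2/(2+\gamma)}$ & $n^{-2/(2+\gamma)}$ & $1$\\
Unknown, any other $q$
& $n^{-2/(2+\gamma)}$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Borrowed ideas and what is new}
Even exponents are known to be special in a different problem, that of
estimating or testing the $L_s$ norm of a signal in white noise
\citep{lepski1999,han2020,kania2025}. We take moment matching and its duality
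with polynomial approximation from that literature, and sparse priors from
\citet{ingster2003}. Mirror descent and its $p$-norm version are classical
\citep{nemirovski1983,grove2001}. Removing bias by summing over distinct
observations is the standard $U$-statistic device, used for regression
functionals by \citet{kong2018}.

Our potential is a discrete form of Wick ordering. Bounding it from below
after a shift is modeled on stability estimates in constructive field theory
\citep{nelson1966,barashkov2020}. The proof also uses decoupling by random
partitions \citep{delapena1999}, the isoperimetric approach to Gaussian chaos
\citep{ledoux1991}, and the comparison theorem of \citet{vanhandel2025}.
Polynomial norms have their own theory in Banach space geometry
\citep{deville1989}. To our knowledge, the estimator for $k>2$, the chaos
inequality under an entropy hypothesis, and the classification are new.

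\section{Setup, the entropy scale, and the estimator}
\label{sec:setup}

Let $F=(\R^p,\norm\cdot)$ be a normed space, let $B_*$ be its dual unit ball,
and let $|\cdot|$ denote the Euclidean norm. We observe independent pairs
\begin{equation}
y_t=\ip{\beta^\star}{x_t}+\varepsilon_t,\qquad
x_t\sim N(0,\Sigma),\qquad \varepsilon_t\sim N(0,1),\qquad 1\le t\le n,
\label{eq:model}
\end{equation}
where the noise is independent of the design and $\beta^\star\in B_*$. Put
$\norm b_\Sigma=|\Sigma^{1/2}b|$ and
$\Risk(b)=\norm{b-\beta^\star}_\Sigma^2$. The exponents $s$ and $q$ are
always conjugate, so that $F=\ell_s^p$ corresponds to the $\ell_q$ ball.

\begin{definition}[Entropy scale and minimax risk]
Let $e_N(\Sigma)$ be the least $r$ such that $2^{N-1}$ closed
$\norm\cdot_\Sigma$-balls of radius $r$ cover $B_*$. Set
\[
\ent(\Sigma)=\sup_{N\ge1}N^{1/\gamma}e_N(\Sigma),\qquad
\Mm_n(F,\gamma)=\inf_{\widehat f}\
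\sup_{\ent(\Sigma)\le1,\ \beta^\star\in B_*}
\E\{\widehat f(x_0)-\ip{\beta^\star}{x_0}\}^2.
\]
Here $x_0$ is a fresh covariate, and $\widehat f(x_0)$ is any measurable
function of $x_0$ and the sample. For a family $\mathcal F$ of
finite-dimensional spaces, let
$\Mm_n(\mathcal F,\gamma)=\sup_{F\in\mathcal F}\Mm_n(F,\gamma)$.
\end{definition}

Since $e_1(\Sigma)=\sup_{b\in B_*}\norm b_\Sigma$, the zero predictor gives
$\Mm_n\le1$. When $\Sigma$ is known, the Kullback--Leibler divergence and the
squared Hellinger distance between two coefficients in $B_*$ are both
comparable to their squared $\Sigma$-distance. The entropy bound of
\citet{yang1999} then gives risk at most
$C\min_N(N/n+N^{-2/\gamma})\asymp n^{-2/(2+\gamma)}$. From now on,
\begin{equation}
\gamma>2,\qquad \alpha=\frac12-\frac1\gamma\in\Bigl(0,\frac12\Bigr).
\label{eq:alpha}
\end{equation}
The condition $\gamma<2k/(k-1)$ is the same as $\alpha k<1/2$.

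\begin{definition}[Polynomial norm]
The space $F$ is \emph{$(k,\mathsf c)$-polynomial}, where $\mathsf c>0$, if
some symmetric $k$-linear form $A$ satisfies
\begin{equation}
|A(v_1,\ldots,v_k)|\le\norm{v_1}\cdots\norm{v_k},\qquad
A(v,\ldots,v)\ge\mathsf c\norm v^k.
\label{eq:poly}
\end{equation}
A family is \emph{$k$-polynomial} if one value of $\mathsf c$ works for all
its members.
\end{definition}

The degree $k$ is necessarily even. By polarization, \eqref{eq:poly} says that
$\norm v^k$ is within constant factors of a homogeneous polynomial. Examples
are $\sum_iv_i^k$, the group sum $\sum_g|v_g|^k$, and the Schatten polynomial
$\tr\{(VV^\top)^{k/2}\}$.

\begin{definition}[De-floored mirror descent]
Fix a step size $\eta>0$ and a measurable score $\psi$ with values in
$[-1,1]$. Starting from $b_0=0$, define
\begin{equation}
\psi_t=\psi(\ip{b_{t-1}}{x_t},y_t),\qquad g_t=\eta\psi_tx_t,\qquad
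b_t=k\!\!\sum_{\substack{t_1,\ldots,t_{k-1}\le t\\ \text{distinct}}}\!\!
A(g_{t_1},\ldots,g_{t_{k-1}},\cdot\,).
\label{eq:algorithm}
\end{equation}
The output is $\bar b=n^{-1}\sum_{t=1}^nb_{t-1}$. Given $n$ further covariates
$x_1',\ldots,x_n'$, the \emph{screened} output is
$\widehat\beta=\bar b\,\1\{n^{-1}\sum_t\ip{\bar b}{x_t'}^2\le8\}$.
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\small
\textbf{Implementation for $F=\ell_k^p$.}
Store $S_0=(1,\ldots,1)$ and $S_1=\cdots=S_{k-1}=0$ in $\R^p$. At time $t$,
predict with $b_{t-1}=k!\,S_{k-1}$ and form $g_t$. Then, for
$j=k-1,\ldots,1$, add the coordinatewise product of $g_t$ and $S_{j-1}$ to
$S_j$. Each observation costs $O(kp)$ operations.
\end{minipage}}
\end{center}

\subsection{Diagonal mechanism: the floor comes from repeated observations}

Ordinary mirror descent predicts with the gradient of $P(v)=A(v,\ldots,v)$ at
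$\theta_t=\sum_{i\le t}g_i$. Its regret contains the Taylor remainder of $P$,
which involves $\norm{g_t}^2$ and hence the squared width. Every term of that
remainder uses $g_t$ at least twice. Deleting such terms gives the potential
\begin{equation}
U_t=\sum_{\substack{t_1,\ldots,t_k\le t\\ \text{distinct}}}
A(g_{t_1},\ldots,g_{t_k}),
\qquad\text{for which}\qquad
U_t-U_{t-1}=\ip{b_{t-1}}{g_t}
\label{eq:potential}
\end{equation}
holds with no remainder.

For $F=\ell_2^p$, the iteration is unprojected stochastic gradient descent with
a bounded score, and $U_t=|\theta_t|^2-\sum_i|g_i|^2$. With the sign score,
the subtracted term has mean $\eta^2t\,\tr\Sigma$. For $F=\ell_4^p$, the
predictor itself changes, from $4\theta_t^3$ to
$4(\theta_t^3-3\theta_t\sum_ig_i^2+2\sum_ig_i^3)$ coordinatewise. The price is
that $U_t$ can be negative. The analysis must bound it from below, although
$\norm{\theta_t}$ may be arbitrarily large.

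\section{Polynomial norms}
\label{sec:upper}

\paragraph*{Plan of the theory}
This section shows that the floor of a polynomial norm can be removed, and
that doing so requires leaving the constraint set. Its design assumption is
weaker than \eqref{eq:model}. Section~\ref{sec:boundary} returns to Gaussian
design and proves the converse.

\begin{assumption}[Sub-Gaussian design]
\label{ass:design}
The pairs $(z_t,y_t)$ are independent and identically distributed, and
$x_t=\Sigma^{1/2}z_t$ with $\E z_tz_t^\top=I_p$. For every unit vector $h$ and
every $r\ge0$, $\Pp(|\ip h{z_t}|>L_0r)\le2e^{-r^2/2}$.
\end{assumption}

\begin{assumption}[Subcritical polynomial geometry]
\label{ass:geometry}
The space $F$ is $(k,\mathsf c)$-polynomial, $2<\gamma<2k/(k-1)$, and
$\ent(\Sigma)\le1$.
\end{assumption}

These assumptions require no spectral gap and no independence between
coordinates. They do not split the covariance into a head and a tail.

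\begin{theorem}[Width-free risk of de-floored mirror descent]
\label{thm:upper}
Under Assumptions~\ref{ass:design} and \ref{ass:geometry}, the following hold
with $C$ depending only on $(k,\mathsf c,\gamma,L_0)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $y_t=\ip{\beta^\star}{x_t}+\varepsilon_t$, where $\beta^\star\in B_*$
and $\varepsilon_t\sim N(0,1)$ is independent of $z_t$. With
$\psi(r,y)=\operatorname{sign}(y-r)$ and $\eta=n^{-\gamma/(2+\gamma)}$,
\[
\E\min\{\Risk(\bar b),\Risk(\bar b)^{1/2}\}\le Cn^{-2/(2+\gamma)}.
\]
\item If, in addition, $x_t\sim N(0,\Sigma)$ and $n\ge3$, then the screened
output satisfies
\[
\E\Risk(\widehat\beta)\le Cn^{-2/(2+\gamma)}.
\]
\item Let the response be arbitrary. Let $\ell(r,y)$ be convex and
$1$-Lipschitz in $r$, with $\E|\ell(0,y_1)|<\infty$, and put
$\mathcal L(b)=\E\ell(\ip b{x_1},y_1)$. If $-\psi$ is the right derivative of
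$\ell$ in $r$ and $\eta=n^{1/\gamma-1}$, then
\[
\E\mathcal L(\bar b)-\min_{\beta\in B_*}\mathcal L(\beta)\le Cn^{-1/\gamma}.
\]
\end{enumerate}
\end{theorem}

The output need not lie in $B_*$. The next statement shows that this cannot be
avoided. It plays the role that the all-rank PCR barrier plays in
\citet{zhao2026defloored}.

\begin{proposition}[Barrier for estimators of bounded norm]
\label{prop:proper}
Let $F=\ell_s^p$ with $2\le s<\infty$, and let $\gamma>2$. In the model
\eqref{eq:model}, every estimator with $\norm{\widetilde\beta}_q\le R$ satisfies
\[
\sup_{\ent(\Sigma)\le1,\ \beta^\star\in B_*}\E\Risk(\widetilde\beta)
\ge\bigl\{1-C(1+R\sqrt n)\,p^{-\alpha/s}\bigr\}_+^2,
\qquad C=C(s,\gamma).
\]
\end{proposition}

\paragraph*{Outline of the upper-bound proof}
By \eqref{eq:potential}, the regret is controlled by a lower bound on
$\E U_n$. Comparison and decoupling rewrite $\E U_n$ as the mean of $A$ at $k$
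independent Gaussian vectors, all shifted by nearly the same adaptive drift.
The drift alone contributes a positive term, by \eqref{eq:poly}.
Proposition~\ref{prop:chaos} bounds all the other terms, uniformly over the
drift. Its proof is an induction on the number of Gaussian arguments. Gaussian
concentration turns one such argument into a shift, and chaining restores
uniformity over shifts. The chaining series converges when $\alpha k<1/2$.

\section{The exact boundary: why small entropy is not enough}
\label{sec:boundary}

Write $\ell_s^m(F)$ for $F^m$ with the norm $(\sum_i\norm{v_i}^s)^{1/s}$,
read as a maximum when $s=\infty$.

\begin{assumption}[Closure under $\ell_s$-sums]
\label{ass:sums}
The family $\mathcal F$ is a nonempty collection of nonzero finite-dimensional
normed spaces, and $s\in[1,\infty]$. For every $F\in\mathcal F$ and $m\ge1$,
the space $\ell_s^m(F)$ embeds isometrically in a member of $\mathcal F$.
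\end{assumption}

\begin{theorem}[Classification of removable floors]
\label{thm:main}
Let $\mathcal F$ satisfy Assumption~\ref{ass:sums}, and let $\gamma>2$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $s$ is an even integer, $\mathcal F$ is $s$-polynomial, and
$\gamma<2s/(s-1)$, then
\[
c\,n^{-2/(2+\gamma)}\le\Mm_n(\mathcal F,\gamma)\le C\,n^{-2/(2+\gamma)}
\qquad\text{for all }n\ge1,
\]
where $c,C>0$ depend only on $s$, $\gamma$, and the constant $\mathsf c$ of
the family. The lower bound holds even if the covariance is known.
\item In every other case, $\Mm_n(\mathcal F,\gamma)=1$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Coordinate, group, and Schatten balls]
\label{cor:balls}
Let $1\le q\le\infty$ and $\gamma>2$. The dichotomy \eqref{eq:intro} holds for
the family of $\ell_q$ balls, for the family of group $\ell_q(\ell_2)$ balls,
and for the family of Schatten-$q$ balls in trace regression.
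\end{corollary}

The main hard instance is a latent factor model. One factor drives the
response and has a loading of norm close to one. Many others have loadings of
negligible norm, so that a learner who knows $\Sigma$ ignores them. If the norm
is not polynomial, the entries of the two kinds of loading can be given the
same moments to any prescribed order. An isotropic tail then conceals
everything about the loadings except these moments, and the useful factor
becomes exchangeable with the rest. The level of the tail may be revealed to
the learner, so the difficulty is not one of estimating the floor.

\begin{theorem}[Polynomial dimension suffices]
\label{thm:dimension}
Let $1\le s<\infty$ and $\gamma>2$. Suppose either that $s$ is not an even
integer, or that $s$ is even and $\gamma>2q$. There is $C=C(s,\gamma)$ and,
for each $\omega>0$, a constant $C_\omega=C_\omega(s,\gamma)$ such that
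\[
\Mm_n(\ell_s^p,\gamma)\ge1-\omega\qquad\text{whenever }p\ge C_\omega n^C.
\]
\end{theorem}

Without Assumption~\ref{ass:sums}, Theorem~\ref{thm:upper} remains a sufficient
condition. The following necessary condition holds in full generality.

\begin{corollary}[Arbitrary Banach spaces]
\label{cor:banach}
Let $\mathcal F$ consist of the finite-dimensional subspaces of an
infinite-dimensional real Banach space $E$. Suppose that
$\Mm_n(\mathcal F,\gamma)<1$ for some $n$ and some $\gamma>2$. Then the
supremum of the Rademacher types of $E$ is $2$, the infimum of its cotypes is
an even integer $k$, and $\gamma<2k/(k-1)\le4$.
\end{corollary}

\begin{remark}[Continuity in fixed dimension]
\label{rem:continuity}
The dependence on parity arises only as the dimension grows. For even $k$ and
$2<\gamma<2k/(k-1)$, Theorem~\ref{thm:main} and Lemma~\ref{lem:entropy}(d) give
$\Mm_n(\ell_s^p,\gamma)\le Cp^{2|1/s-1/k|}n^{-2/(2+\gamma)}$. For such
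$\gamma$, the exponent in Theorem~\ref{thm:dimension} must diverge as $s$
approaches $k$.
\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph*{What the classification says}
Over the covariance classes studied here, neither the Gaussian width nor the
population entropy determines whether prediction is possible. The width can
be unbounded while the known-covariance rate is attained. The entropy can be
arbitrarily close to the Donsker threshold while no predictor improves on zero.
Under Assumption~\ref{ass:sums}, the missing information is whether the norm is
polynomial, and of what degree.

\paragraph*{What it leaves open}
The results are worst-case statements, and particular covariances can be easy
under any norm. We do not treat $\gamma=2$, and we do not determine the risk as
a joint function of $n$ and $p$ in the impossible cases. The exponent in
Theorem~\ref{thm:dimension} is not optimized. Outside
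Assumption~\ref{ass:sums}, our sufficient and necessary conditions need not
meet. The step size uses $\gamma$ and the normalization of the entropy, and
the $O(kp)$ implementation above is specific to $\ell_k^p$. We report no
simulations.

\section{Conclusion}

Floor subtraction in PCR has an analogue for every polynomial norm: delete from
the potential all terms that use an observation twice. For Gaussian designs and
families closed under $\ell_s$-sums, this attains the known-covariance rate for
every $\gamma>2$ at which any method improves on predicting zero uniformly in
the dimension.

\appendix
\section{Proofs and auxiliary results}
\label{app:proofs}

Constants may change from line to line. They never depend on $n$, $p$, or
$\Sigma$. In Sections~\ref{app:chaos} and \ref{app:upper}, we write
$u=\Sigma^{1/2}$ and assume $\ent(\Sigma)\le1$. In particular,
$\norm b_\Sigma\le1$ on $B_*$, and $\norm{uh}\le|h|$ for all $h$.

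\subsection{An entropy inequality for Gaussian chaos}
\label{app:chaos}

We use two standard facts about a standard Gaussian vector $G$. The dual
Sudakov inequality states that, for any seminorm $\norm\cdot'$, the Euclidean
unit ball is covered by at most $\exp\{C(\E\norm G'/r)^2\}$ balls of radius $r$
in that seminorm \citep[Section 3.3]{ledoux1991}. Also, every closed set
$\mathcal A$ of positive measure satisfies \citep{maurey1991}
\begin{equation}
\Pp\{\operatorname{dist}(G,\mathcal A)>r\}\le e^{-r^2/4}/\Pp(G\in\mathcal A).
\label{eq:concentration}
\end{equation}

The letters $D,D',M$ range over $\{1,2,4,\ldots\}$. Define the increasing
symmetric convex sets
\[
V_D=\{uh:\ |h|\le\sqrt D,\ \norm{uh}\le D^\alpha\}.
\]
Let $G_1,\ldots,G_k$ be independent $N(0,I_p)$ vectors, and put $X_i=uG_i$. For
$S\subset\{1,\ldots,k\}$ and $w=(w_i)_{i\notin S}$, write $A(X_S,w)$ for the
value of $A$ with $X_i$ in the slots $i\in S$ and $w_i$ in the others. Set
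\[
Z_j(D)=\max_{|S|=j}\ \sup_{w_i\in V_D,\ i\notin S}|A(X_S,w)|.
\]

\begin{proposition}[Shifted chaos inequality]
\label{prop:chaos}
Let $F$ be any finite-dimensional normed space, and let $A$ be a $k$-linear
form satisfying the first inequality in \eqref{eq:poly}. Suppose
$\ent(\Sigma)\le1$ and $0<\alpha k<1/2$. There is a random variable $D_*$ with
$\E D_*\le C$ such that
\[
Z_j(D)\le CD^{\alpha k}\qquad\text{for all }0\le j\le k\text{ and all }D\ge D_*,
\]
where $C=C(k,\gamma)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the norm at resolution $D$.}
Choose $B_D\subset B_*$ with at most $2^D$ points, forming a
$2D^{\alpha-1/2}$-net of $B_*$ for $\norm\cdot_\Sigma$. Put
$\norm v_D=\max_{b\in B_D}|\ip bv|$. Then
\begin{equation}
\norm{uh}\le\norm{uh}_D+2D^{\alpha-1/2}|h|.
\label{eq:resolution}
\end{equation}
Link each point of $B_{D'}$ to a nearest point of $B_{D'/2}$. There are at
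most $2^{D'}$ links, each of length at most $C(D')^{\alpha-1/2}$. The Gaussian
maximal inequality gives
$\E\norm{X_i}_D\le C\sum_{D'\le D}(D')^\alpha\le CD^\alpha$. Since
$\norm{X_i}_D$ is a $1$-Lipschitz function of $G_i$, there is a constant $C_0$
with
\begin{equation}
\Pp(\norm{X_i}_D>C_0D^\alpha)\le\exp(-D^{2\alpha}).
\label{eq:coarse}
\end{equation}

\emph{Step 2: reduction to finitely many shifts.}
Apply the dual Sudakov inequality to $h\mapsto\norm{uh}_{D'}$ and use
\eqref{eq:resolution}. The Euclidean unit ball splits into at most $e^{D'}$
pieces, on each of which $\norm{u(h-h')}\le C_1(D')^{\alpha-1/2}$, where
$C_1\ge1$. Hence, for $D\le D'$, there is a map $\pi_{D,D'}:V_D\to V_D$ with at
most $e^{D'}$ values such that
\[
\norm{v-\pi_{D,D'}v}\le C_1\sqrt D\,(D')^{\alpha-1/2}.
\]
The difference $\pi_{D,2D'}v-\pi_{D,D'}v$ has at most twice this norm, and it
equals $uh$ for some $|h|\le2\sqrt D$. Therefore
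\begin{equation}
\pi_{D,2D'}v-\pi_{D,D'}v\in2C_1\sqrt{D/D'}\;V_{D'}.
\label{eq:increment}
\end{equation}

Let $w$ have entries in $V_D$. Applying the maps entrywise, we have
\[
A(X_S,w)=A(X_S,\pi_{D,D}w)
+\sum_{D'\ge D}\{A(X_S,\pi_{D,2D'}w)-A(X_S,\pi_{D,D'}w)\}.
\]
Change one entry at a time in each difference. By \eqref{eq:increment}, the
difference is a sum of at most $k$ terms $2C_1\sqrt{D/D'}\,A(X_S,w')$, where
$w'$ has entries in $V_{D'}$. For given $S,D,D'$, at most $ke^{3kD'}$ tuples
$w'$ occur.

Let $\mathcal W_{D'}$ collect these pairs $(S,w')$ over all $S$ and all
$D\le D'$, together with the pairs $(S,\pi_{D',D'}w)$. This list is
deterministic, and its size is at most
$2^k(k+1)(1+\log_2D')e^{3kD'}\le e^{6kD'}$. We have shown that
\begin{equation}
Z_j(D)\le(1+2kC_1)\sum_{D'\ge D}\sqrt{D/D'}
\max_{(S,w)\in\mathcal W_{D'},\ |S|=j}|A(X_S,w)|.
\label{eq:chaining}
\end{equation}

\emph{Step 3: induction on the number of Gaussian arguments.}
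Write $G=(G_1,\ldots,G_k)$. For constants
$1=\mathsf K_0\le\mathsf K_1\le\cdots\le\mathsf K_k$ chosen below, define
subsets of $\R^{kp}$ by
\begin{align*}
\mathcal E_0(M)&=\{\norm{X_i}_D\le C_0D^\alpha\text{ for all $i$ and all }D\ge M\},\\
\mathcal E_j(M)&=\mathcal E_{j-1}(M)\cap
\{Z_j(D)\le\mathsf K_jD^{\alpha k}\text{ for all }D\ge M\}.
\end{align*}
The bound $Z_0(D)\le D^{\alpha k}$ always holds. Each $\mathcal E_j(M)$ is
closed, and is invariant under a change of sign of any one $G_i$. Choose
$M_0=M_0(k,\gamma)$ with $k\sum_{D\ge M_0}(e^{-D^{2\alpha}}+e^{-D})\le1/2$. We
claim that, for $M\ge M_0$,
\begin{equation}
\Pp\{\mathcal E_j(M)^c\}\le\sum_{D\ge M}(ke^{-D^{2\alpha}}+je^{-D}).
\label{eq:induction}
\end{equation}
For $j=0$, this follows from \eqref{eq:coarse}.

Assume the claim for $j-1$. Fix $D\ge M$ and $(S,w)\in\mathcal W_D$ with
$|S|=j$, and put $f(G)=A(X_S,w)$. Changing the sign of one $G_i$ with $i\in S$
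changes the sign of $f$. Thus both sets
\[
\mathcal A_\pm=\mathcal E_{j-1}(M)\cap\{\pm f\le0\}
\]
have probability at least $1/4$. Let $r^2=4(6k+4)D$. By
\eqref{eq:concentration}, $G$ is within distance $r$ of both sets, except with
probability at most $8e^{-r^2/4}\le e^{-(6k+1)D}$.

Suppose that this occurs and that $G\in\mathcal E_{j-1}(M)$. Take
$G'\in\mathcal A_\pm$ with $|G-G'|\le r$, and put $X_i'=uG_i'$. Both $G$ and
$G'$ lie in $\mathcal E_0(M)$, so \eqref{eq:resolution} gives
\[
\norm{X_i-X_i'}\le2C_0D^\alpha+2D^{\alpha-1/2}r\le CD^\alpha.
\]
Hence $X_i-X_i'\in V_{\Lambda D}$ for a dyadic constant
$\Lambda=\Lambda(k,\gamma)\ge1$. Expand $f(G)$ using $X_i=X_i'+(X_i-X_i')$.
Every term other than $f(G')$ has fewer than $j$ arguments of the form $X_i'$,
and its other arguments lie in $V_{\Lambda D}$. Since
$G'\in\mathcal E_{j-1}(M)$ and $\pm f(G')\le0$,
\[
\pm f(G)\le2^k\mathsf K_{j-1}(\Lambda D)^{\alpha k}.
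\]
Take a union bound over $\mathcal W_D$ and over $D\ge M$. Outside an event of
probability at most $\sum_{D\ge M}e^{-D}$, inequality \eqref{eq:chaining} gives,
on $\mathcal E_{j-1}(M)$ and for every $D\ge M$,
\[
Z_j(D)\le C\mathsf K_{j-1}\sqrt D\sum_{D'\ge D}(D')^{\alpha k-1/2}
\le\mathsf K_jD^{\alpha k}.
\]
Here $\mathsf K_j$ depends only on $(k,\gamma)$, because $\alpha k<1/2$. This
proves \eqref{eq:induction}.

Let $D_*$ be the least $M\ge M_0$ for which $\mathcal E_k(M)$ holds. Then
\eqref{eq:induction} bounds $\Pp(D_*>M)$, and so $\E D_*\le C$.
\end{proof}

\subsection{Analysis of de-floored mirror descent}
\label{app:upper}

Let $\mathcal H_t$ be generated by $(z_i,y_i)_{i\le t}$, and put
\[
h_t=\E(\psi_tz_t\mid\mathcal H_{t-1}),\qquad Q=\sum_{t=1}^n|h_t|^2.
\]
Isotropy gives $|h_t|\le1$. The variables $b_t$ and $U_t$ have finite moments
of all orders, since $p$ is finite and $|g_t|\le\eta|x_t|$.

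We use the following theorem of \citet[Corollary 1.2]{vanhandel2025}. There is
a universal constant $c_*$ with this property: if $z$ is centered and
$\Pp(|\ip hz|>r)\le2e^{-r^2/2}$ for all unit $h$ and all $r\ge0$, then $z$ can
be coupled with $G\sim N(0,I)$ so that $z=c_*\E(G\mid z)$. For Gaussian designs
the trivial coupling suffices, so Theorem~\ref{thm:main} does not rely on this
result.

\begin{proposition}[Regret without a width term]
\label{prop:regret}
Under Assumptions~\ref{ass:design} and \ref{ass:geometry}, for every
$\beta\in B_*$,
\[
\eta\sum_{t=1}^n\E\ip{\beta-b_{t-1}}{uh_t}
\le C+C(\eta\sqrt n)^k(1+\E Q)^{\alpha k}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:potential}, the left side equals
\begin{equation}
\E\Bigl\langle\beta,\eta u\sum_th_t\Bigr\rangle-\E U_n.
\label{eq:regret-identity}
\end{equation}

\emph{Step 1: Gaussian increments.}
For each $t$, use fresh randomness as follows. Draw an independent copy
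$(z_t',y_t')$ of $(z_t,y_t)$. Draw signs $\varsigma_t$ and $\varsigma_t'$ with
conditional means $\psi_t$ and $\psi(\ip{b_{t-1}}{uz_t'},y_t')$. According to a
fair coin, let $\widetilde z_t$ be $\varsigma_tz_t$ or $-\varsigma_t'z_t'$.

Given $\mathcal H_n$, the vectors $\widetilde z_t$ are independent with means
$(\psi_tz_t-h_t)/2$. Given all variables with index less than $t$, the pairs
$(\varsigma_t,z_t)$ and $(\varsigma_t',z_t')$ have the same law. The
conditional law of $\widetilde z_t$ is therefore the equal mixture of the laws
of $z_1$ and $-z_1$. So, unconditionally, the $\widetilde z_t$ are independent,
identically distributed, symmetric, and sub-Gaussian.

Apply the coupling above independently to each $\widetilde z_t/L_0$. We obtain
independent $N(0,I_p)$ vectors $\widetilde G_t$, which are also conditionally
independent given $\mathcal H_n$, such that
\[
g_t=\E(\widetilde g_t\mid\mathcal H_n),\qquad
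\widetilde g_t=\eta u(h_t+\kappa\widetilde G_t),\qquad\kappa=2c_*L_0.
\]
Each term of $U_n$ is multilinear in increments with distinct indices.
Replacing every $g_t$ by $\widetilde g_t$ thus leaves $\E U_n$ unchanged.

\emph{Step 2: decoupling.}
Give each $t$ an independent uniform color $c_t\in\{1,\ldots,k\}$, and put
$W_j=k\sum_{t:c_t=j}\widetilde g_t$. Averaging over the colors shows that
$\E U_n=\E A(W_1,\ldots,W_k)$. With $\tau=k\kappa\eta\sqrt n$, write
\[
W_j=\tau(u\bar h+ud_j+\rho_juG_j),\qquad
\bar h=\frac{\sum_th_t}{k\kappa\sqrt n},\qquad
d_j=\frac{\sum_t(k\1\{c_t=j\}-1)h_t}{k\kappa\sqrt n}.
\]
Here $n_j$ is the size of color class $j$, $\rho_j=\sqrt{n_j/n}\le1$, and
$G_j=n_j^{-1/2}\sum_{t:c_t=j}\widetilde G_t$. If $n_j=0$, take a fresh Gaussian
for $G_j$. The vectors $G_1,\ldots,G_k$ are independent and standard Gaussian.

We have $|\bar h|^2\le CQ$. Given $\mathcal H_n$, the vector $d_j$ is a sum of
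independent centered vectors of length at most $C/\sqrt n$. Its second moment
is bounded, and the bounded-differences inequality gives $\E|d_j|^k\le C$.

\emph{Step 3: a pathwise lower bound.}
Let $D_*$ be the variable of Proposition~\ref{prop:chaos} for
$G_1,\ldots,G_k$. Let $D$ be the least dyadic number that is at least $D_*$,
$|\bar h|^2$, and $\max_j(1+|d_j|)^{1/\alpha}$. Since $\alpha k<1$, Jensen's
inequality gives $\E D^{\alpha k}\le C(1+\E Q)^{\alpha k}$.

Put $v=u\bar h$ and $\lambda=\max(1,\norm vD^{-\alpha})$. Then
$v\in\lambda V_D$ and $ud_j\in V_D$. Expand $A(W_1,\ldots,W_k)$ into $3^k$
terms. All but one contain at most $k-1$ copies of $v$.
Proposition~\ref{prop:chaos} is uniform over shifts, so it applies although $v$
and $d_j$ depend on the $G_j$. By \eqref{eq:poly} and Young's inequality,
\[
\tau^{-k}A(W_1,\ldots,W_k)
\ge\mathsf c\norm v^k-C\lambda^{k-1}D^{\alpha k}
\ge\frac{\mathsf c}2\norm v^k-CD^{\alpha k}.
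\]
As $\eta u\sum_th_t=\tau v$, the quantity \eqref{eq:regret-identity} is at most
\[
\E\Bigl\{\norm{\tau v}-\frac{\mathsf c}2\norm{\tau v}^k\Bigr\}
+C\tau^k\E D^{\alpha k}.
\]
The expression in braces is bounded above by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (i), put $r_t=\ip{\beta^\star-b_{t-1}}{x_t}$ and
$\varphi(r)=\E\operatorname{sign}(r+\varepsilon_1)$. Then
$h_t=\E\{\varphi(r_t)z_t\mid\mathcal H_{t-1}\}$. Since
$\varphi(r)^2\le r\varphi(r)$, Cauchy--Schwarz and isotropy give
\[
|h_t|^2\le\E\{r_t\varphi(r_t)\mid\mathcal H_{t-1}\}
=\ip{\beta^\star-b_{t-1}}{uh_t}=:\Delta_t.
\]
Let $\Delta=\sum_t\E\Delta_t<\infty$ and $N=1/\eta=n^{\gamma/(2+\gamma)}$. Then
$\eta\sqrt n=N^{-\alpha}$, and Proposition~\ref{prop:regret} yields
\[
\Delta/N\le C+C\{(1+\Delta)/N\}^{\alpha k}.
\]
Since $\alpha k<1$ and $N\ge1$, it follows that $\Delta\le CN$.

The function $\chi(r)=\sqrt{1+r^2}-1$ is convex and increasing on $[0,\infty)$,
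and is comparable to $\min(r^2,r)$. We have $r\varphi(r)\ge c\chi(|r|)$. By
Paley--Zygmund, $|r_t|\ge\norm{\beta^\star-b_{t-1}}_\Sigma/2$ with conditional
probability at least $c(L_0)>0$. Hence
$\Delta_t\ge c\chi(\norm{\beta^\star-b_{t-1}}_\Sigma)$. Jensen's inequality
gives $\E\chi(\norm{\beta^\star-\bar b}_\Sigma)\le CN/n$, which is (i).

For (ii), condition on $\bar b$. The screening statistic is
$\norm{\bar b}_\Sigma^2Y$ with $Y\sim\chi_n^2/n$. If $\Risk(\bar b)\le1$, then
$\norm{\bar b}_\Sigma^2\le4$, and rejection requires $Y>2$. The conditional
risk is then at most $\Risk(\bar b)+2/n$. In all cases
$\norm{\widehat\beta}_\Sigma^2\le8/Y$, so the conditional risk is at most
$2+16\E Y^{-1}\le50$. Thus
$\E\Risk(\widehat\beta)\le50\,\E\min\{\Risk(\bar b),1\}+2/n$, and (i) applies.

For (iii), convexity gives
$\mathcal L(b_{t-1})-\mathcal L(\beta)\le\ip{\beta-b_{t-1}}{uh_t}$. Here
$Q\le n$ and $\eta\sqrt n=n^{-\alpha}$, so the bound in
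Proposition~\ref{prop:regret} is at most a constant. Divide by
$\eta n=n^{1/\gamma}$ and apply Jensen's inequality.
\end{proof}

\subsection{Reduction to a hidden factor}

\begin{lemma}[Entropy and embedding facts]
\label{lem:entropy}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $\ent(\Gamma_1+\Gamma_2)\le2\ent(\Gamma_1)+2\ent(\Gamma_2)$ and
$\ent(vv^\top+\Gamma)\le\norm v+2\ent(\Gamma)$.
\item With $r=e_1(\Gamma)$ and $w=\E\norm{\Gamma^{1/2}G}$, one has
$\ent(\Gamma)\le Cr^{2\alpha}w^{1-2\alpha}\le C'w$.
\item If $F=\ell_s^p$ with $2\le s<\infty$, and if $\vartheta>0$ satisfies
$\vartheta\ge1/s-\alpha$, then
$\ent(\diag(i^{-2\vartheta})_{i\le p})\le C(s,\vartheta)$.
\item If a linear map $T:F\to F'$ satisfies
$\norm v/\varrho\le\norm{Tv}\le\norm v$ for all $v$, then
$\Mm_n(F,\gamma)\le\varrho^2\Mm_n(F',\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), cover the image of $B_*$ under
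$b\mapsto(\Gamma_1^{1/2}b,\Gamma_2^{1/2}b)$ by products of balls, and project
the centers onto the range of this map. This gives
\[
e_N(\Gamma_1+\Gamma_2)\le
e_{\lfloor N/2\rfloor+1}(\Gamma_1)+e_{\lceil N/2\rceil}(\Gamma_2).
\]
Both indices are at least $N/2$. If $\Gamma_1=vv^\top$, the first term is
$2^{-\lfloor N/2\rfloor}\norm v\le N^{-1/\gamma}\norm v$.

For (b), we have $e_N\le r\le Cw$, and Sudakov's inequality gives
$e_N\le Cw/\sqrt N$. Take the geometric mean of the bounds $r$ and
$Cw/\sqrt N$ with weights $2\alpha$ and $1-2\alpha=2/\gamma$.

For (c), \citet{carl1981} proves that, for $1\le q\le2$ and $\vartheta>0$, the
diagonal operator $(i^{-\vartheta}):\ell_q\to\ell_2$ has entropy numbers
$O(N^{-\vartheta-1/q+1/2})$. Here $\vartheta+1/q-1/2\ge1/\gamma$.

For (d), the map $T^\top$ is onto and sends the dual ball of $F'$ into $B_*$.
Hence $\ent(T\Sigma T^\top)\le\ent(\Sigma)$. By Hahn--Banach,
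$\beta^\star/\varrho=T^\top\beta'$ for some $\beta'$ in the dual ball of $F'$.
Apply a predictor for $F'$ to the covariates $Tx_t$ and the responses
$y_t/\varrho$, with independent noise added to restore unit variance. Multiply
its output by $\varrho$ and average over the added noise.
\end{proof}

We will use (b) for isotropic tails. Let $1\le s<\infty$, let
$F_0=(\R^{p_0},\norm\cdot)$, and choose $C_{F_0}\ge1$ such that
$\norm\cdot\le C_{F_0}|\cdot|$ and $(\E\norm G^s)^{1/s}\le C_{F_0}$. On
$\ell_s^m(F_0)$, put
\begin{equation}
\delta=\alpha\min(1/s,1/2),\qquad\sigma=m^{\delta-1/s}.
\label{eq:sigma}
\end{equation}
For $\Gamma=\sigma^2I$, we have $w\le C_{F_0}m^\delta$ and
$r\le C_{F_0}m^{\delta-\min(1/s,1/2)}$. Therefore
\begin{equation}
\ent(\sigma^2I)\le CC_{F_0}m^{-\delta}.
\label{eq:isotropic}
\end{equation}

Fix $0<\omega\le1/32$ and put $a=1-3\omega$. Let $(v,\Gamma)$ be a random pair,
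consisting of a vector and a covariance, that takes finitely many values. Let
$\zeta=(\zeta_0,\ldots,\zeta_n)$ be an independent standard Gaussian vector.
Given these, define
\begin{equation}
x_t=\zeta_tv+\xi_t\quad(0\le t\le n),\qquad
y_t^\circ=a\zeta_t+\varepsilon_t\quad(1\le t\le n),
\label{eq:factor}
\end{equation}
with independent $\xi_t\sim N(0,\Gamma)$ and $\varepsilon_t\sim N(0,1)$. For an
observation $O$, let $\pred(O)=\E|\E(\zeta_0\mid O)|$. Since
$\pred(O)=\sup_{|f|\le1}\E\zeta_0f(O)$, Cauchy--Schwarz gives
\begin{equation}
|\pred(O)-\pred(O')|\le2\,\Pp(O\ne O')^{1/2}.
\label{eq:coupling}
\end{equation}
In particular, a mismatch probability of at most $2\omega^3$ changes $\pred$ by
at most $\omega/2$.

\begin{lemma}[Hidden factor]
\label{lem:hidden}
Suppose that
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item with probability at least $1-\omega$, both
$|\norm v-a|\le\omega/\sqrt n$ and $\ent(\Gamma)\le\omega/\sqrt n$;
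\item $\pred(x_0,\ldots,x_n,y^\circ)\le\omega$.
\end{enumerate}
Then $\Mm_n(F,\gamma)\ge1-C\omega^{1/3}$ for a universal constant $C$.
\end{lemma}

\begin{proof}
When the event in (H1) fails, replace $(v,\Gamma)$ by a fixed pair $(v_0,0)$
with $\norm{v_0}=a$. By Lemma~\ref{lem:entropy}(a), the covariance
$\Sigma=vv^\top+\Gamma$ now always satisfies $\ent(\Sigma)\le1$. Choose
$\beta^\star\in B_*$ with $\ip{\beta^\star}v=\norm v$. This defines a prior on
the parameter set, under which
\[
\E(\ip{\beta^\star}{x_t}-a\zeta_t)^2\le2\omega^2/n.
\]
The total variation distance between $N(\theta,I)$ and $N(\theta',I)$ is at
most $|\theta-\theta'|/2$. So the true responses $y$ can be coupled to equal
$y^\circ$, except with probability $\omega$. By \eqref{eq:coupling}, the actual
observation $O=(x_0,\ldots,x_n,y)$ has
$\pred(O)\le\omega+2\sqrt{2\omega}\le4\sqrt\omega$.

H\"older's inequality gives
$\E\{\E(\zeta_0\mid O)\}^2\le\pred(O)^{2/3}(\E\zeta_0^4)^{1/3}\le C\omega^{1/3}$.
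Every function of $O$ is therefore at $L_2$ distance at least
$a(1-C\omega^{1/3})_+^{1/2}-\sqrt2\,\omega$ from $\ip{\beta^\star}{x_0}$. This
bounds the Bayes risk, and hence the minimax risk.
\end{proof}

\subsection{Norms that are not polynomial}

Fix $1\le s<\infty$. A \emph{$(K,L)$-pair} on $F_0$ consists of finitely
supported probability measures $\mu,\nu$ such that
\[
\int V^{\otimes j}\,d\mu=\int V^{\otimes j}\,d\nu\quad(1\le j\le K),\qquad
\int\norm V^sd\mu=1,\qquad\int\norm V^sd\nu\le\frac1L.
\]

\begin{lemma}[Existence of pairs]
\label{lem:pairs}
Let $K=2J$ be a positive even integer, and let $L\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If a nonzero space $F_0$ has no $(K,L)$-pair, then $s$ is an even integer
and $F_0$ is $(s,s!/(Ls^s))$-polynomial.
\item If $\Delta=\min_{l\ge1}|s-2l|>0$, then $\R$ has a $(K,L)$-pair supported
in $[-R,R]$, where $R=2(2JL)^{J/\Delta}$.
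\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\phi=\norm\cdot^s$, and let $\mathsf m(V)$ list the monomials of
degrees $1$ to $K$. Consider finitely supported positive measures $\mu,\nu$ of
any mass. Then $\int\mathsf m\,d\mu=\int\mathsf m\,d\nu$ implies
$\int\phi\,d\mu\le L\int\phi\,d\nu$. Otherwise, scaling both measures, adding
atoms at zero, and dilating would produce a pair.

On the linear span of the vectors $\mathsf m(V)$, define
\[
\Psi(w)=\inf\Bigl\{L\int\phi\,d\nu-\int\phi\,d\mu:\
\int\mathsf m\,d(\nu-\mu)=w\Bigr\}.
\]
We have just shown that $\Psi(0)=0$. Adding a fixed representation of $-w$
shows that $\Psi(w)>-\infty$. Thus $\Psi$ is finite and sublinear, and
Hahn--Banach gives a linear functional below it. Evaluating this functional at
$\pm\mathsf m(V)$ yields a polynomial $P$ with $\phi\le P\le L\phi$.

For $V\ne0$, the polynomial $r\mapsto P(rV)$ is comparable to $|r|^s$ on all
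of $\R$. It is therefore a monomial, and $s$ is an even integer. So $P$ is
homogeneous of degree $s$. By polarization, its symmetric multilinear form has
norm at most $Ls^s/s!$. Dividing by this number proves (a).

For (b), put $\varrho=(2JL)^{1/\Delta}$ and write
$\prod_{l=1}^J(r-\varrho^{2l})=\sum_{j=0}^Jc_jr^j$. The signed measure
$\pi=\sum_jc_j(\delta_{\varrho^j}+\delta_{-\varrho^j})/2$ has vanishing moments
of orders $1$ to $K$. The $c_j$ alternate in sign, so
\[
\Pi:=\int|V|^sd|\pi|=\prod_l(\varrho^s+\varrho^{2l}),\qquad
\Bigl|\int|V|^sd\pi\Bigr|=\prod_l|\varrho^s-\varrho^{2l}|
\ge(1-2J\varrho^{-\Delta})\Pi.
\]
Of the positive and negative parts of $\pi/\Pi$, one therefore has $s$th
absolute moment at least $1/2$, and the other at most $1/(2L)$. Both have mass
at most one. Add atoms at zero, and dilate by a factor of at most two.
\end{proof}

\begin{proposition}[Failure without a polynomial]
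\label{prop:nonpoly}
Let $1\le s<\infty$ and $\gamma>2$, and let $\mathcal F$ satisfy
Assumption~\ref{ass:sums}. Unless $s$ is even and $\mathcal F$ is
$s$-polynomial, $\Mm_n(\mathcal F,\gamma)=1$ for all $n$. If $s$ is not an even
integer, the conclusion of Theorem~\ref{thm:dimension} also holds.
\end{proposition}

\begin{proof}
Take $\delta$ from \eqref{eq:sigma}, and put $K=2\lceil2/\delta\rceil$ and
$\mathcal D=(n+2)^K$. The number of factors $H\ge2$ will be chosen in Step 4.
Let $L=C_\omega Hn^{s/2}$, with $C_\omega$ large. Suppose that $F_0$ has a
$(K,L)$-pair $(\mu,\nu)$ supported in the Euclidean ball of radius $R\ge1$. Set
\begin{equation}
m=\bigl\lceil(C_{F_0}RHn/\omega)^{C_2}\bigr\rceil,
\label{eq:m}
\end{equation}
where $C_2=C_2(s,\gamma)$ is large enough for the inequalities below. We work
in $\ell_s^m(F_0)$, with $\sigma$ as in \eqref{eq:sigma}.

Independently for each block $i\le m$, draw $c_i$ uniformly from
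$\{1,\ldots,H\}$. Draw $V_i$ from $\mu$ if $c_i=1$, and from $\nu$ otherwise.
With $\tau=a(H/m)^{1/s}$, define
\[
v^{(c)}=\tau\bigl(V_i\1\{c_i=c\}\bigr)_{i\le m},\qquad v=v^{(1)},\qquad
\Gamma=\Gamma_1+\sigma^2I,\qquad\Gamma_1=\sum_{c\ge2}v^{(c)}v^{(c)\top}.
\]

\emph{Step 1: verification of (H1).}
The variable $\norm v^s$ has mean $a^s$ and variance at most
$H(C_{F_0}R)^s/m$. Also $|\norm v-a|\le a^{1-s}|\norm v^s-a^s|$. By Chebyshev's
inequality and \eqref{eq:m}, $|\norm v-a|\le\omega/\sqrt n$ except with
probability $\omega/2$.

The loadings have disjoint supports, so Lemma~\ref{lem:entropy}(b) gives
$\ent(\Gamma_1)^s\le C\sum_{c\ge2}\norm{v^{(c)}}^s$. The right side has mean at
most $CH/L$. By Markov's inequality and the choice of $L$,
$\ent(\Gamma_1)\le\omega/(4\sqrt n)$ except with probability $\omega/2$. The
same bound holds for $\sigma^2I$, by \eqref{eq:isotropic} and \eqref{eq:m}.
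Lemma~\ref{lem:entropy}(a) now gives (H1).

\emph{Step 2: the design reveals only symmetric moments.}
Realize \eqref{eq:factor} as $x_t=\sum_c\zeta_t^{(c)}v^{(c)}+\sigma G_t$. Here
$Z=(\zeta^{(1)},\ldots,\zeta^{(H)})$ consists of independent standard Gaussian
vectors in $\R^{n+1}$, and $\zeta^{(1)}=\zeta$. Collect block $i$ of
$x_0,\ldots,x_n$ into one array and divide it by $\sigma$. Given $Z$, these $m$
arrays are independent of each other and of $y^\circ$. Their common law $P_Z$
is the mixture of $N(\theta,I)$ over
$\theta=(\tau/\sigma)\,\zeta^{(c_i)}\otimes V_i$. Since $\mu$ and $\nu$ share
their moments, the $j$th moment tensor of $\theta$, for $j\le K$, is
\begin{equation}
(\tau/\sigma)^jM_j(Z)\otimes\int V^{\otimes j}d\nu,\qquad
M_j(Z)=\frac1H\sum_{c=1}^H(\zeta^{(c)})^{\otimes j},
\label{eq:moments}
\end{equation}
up to the order of the indices.

Put $\Lambda^2=H(n+1)/\omega^3$. The event
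$\mathcal B=\{\max_c|\zeta^{(c)}|\le\Lambda\}$ has probability at least
$1-\omega^3$. On $\mathcal B$, \eqref{eq:m} gives
\[
|\theta|\le(\tau/\sigma)\Lambda R\le H^{1/s}\Lambda Rm^{-\delta}
\le m^{-\delta/2}\le1/2.
\]
The tensors $M_j(Z)/\Lambda^j$, $1\le j\le K$, have at most $\mathcal D$ entries
in total, and on $\mathcal B$ these lie in $[-1,1]$. Let $S$ record these
entries, rounded down to multiples of $m^{-2}$. Off $\mathcal B$, let $S$ take
one extra value. Then $S$ is a symmetric function of the $H$ factors, with at
most $m^{4\mathcal D}$ values.

The density of $N(\theta,I)$ relative to $N(0,I)$ has the Hermite expansion
$\sum_j\ip{\theta^{\otimes j}}{\mathrm{He}_j}/j!$. For a symmetric tensor $T$,
the $L_2$ norm of $\ip T{\mathrm{He}_j}$ is $\sqrt{j!}\,|T|$. So the $L_1$
distance between two such mixtures is at most the sum of the Euclidean
distances between their moment tensors. If $Z,Z'\in\mathcal B$ give the same
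$S$, then \eqref{eq:moments} yields
\[
\norm{P_Z-P_{Z'}}_{L_1}\le\mathcal Dm^{-2}+2\sum_{j>K}m^{-\delta j/2}
\le(\mathcal D+4)m^{-2}.
\]
The $m$-fold products are within $(\mathcal D+4)/m\le\omega^3$ in total
variation. Choose a representative $Z'$ for each value of $S$. Except with
probability $2\omega^3$, the design can then be coupled to equal an array whose
conditional law given $(Z,y^\circ)$ depends only on $S$. By
\eqref{eq:coupling},
\begin{equation}
\pred(x_0,\ldots,x_n,y^\circ)\le\pred(S,y^\circ)+\omega/2.
\label{eq:to-S}
\end{equation}

\emph{Step 3: symmetric moments do not predict one factor.}
We claim that
\begin{equation}
\pred(S,y^\circ)\le\min\Bigl\{
\Bigl(\frac{n+1}{\log H}\Bigr)^{1/2},\
2\Bigl(\frac{2\mathcal D\log m}H\Bigr)^{1/4}\Bigr\}.
\label{eq:two-bounds}
\end{equation}

For the first bound, symmetry allows us to replace factor $1$, in both the
response and the target, by a uniformly chosen factor $c^\star$. Reveal all of
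$Z$, which can only increase $\pred$. The posterior probabilities $w_c$ of
$c^\star$ do not depend on the test scores $\zeta_0^{(c)}$. Hence
\[
\E\Bigl(\sum_cw_c\zeta_0^{(c)}\Bigr)^2=\E\sum_cw_c^2\le\E\max_cw_c.
\]
The last quantity is the best probability of guessing $c^\star$. The mutual
information between $c^\star$ and $(Z,y^\circ)$ is at most
$\frac n2\log(1+a^2)\le n/2$. By Fano's inequality, the guessing probability is
at most $(n/2+\log2)/\log H$.

For the second bound, independence of the factors and symmetry give
\[
H\cdot I(\zeta^{(1)};S)\le I(Z;S)\le4\mathcal D\log m.
\]
By Pinsker's inequality, $S$ can be coupled to equal a variable $S'$ independent
of $(\zeta^{(1)},y^\circ)$, except with probability
$(2\mathcal D\log m/H)^{1/2}$. Since $\pred(S',y^\circ)=0$, the bound follows
from \eqref{eq:coupling}.

\emph{Step 4: choice of $H$.}
For a general family, choose $H$ so that the first bound in
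\eqref{eq:two-bounds} is at most $\omega/2$. This fixes $L$. By the hypothesis
on $\mathcal F$ and Lemma~\ref{lem:pairs}(a), some $F_0\in\mathcal F$ has a
$(K,L)$-pair. Then \eqref{eq:to-S} gives (H2). Lemmas~\ref{lem:hidden} and
\ref{lem:entropy}(d) give $\Mm_n(\mathcal F,\gamma)\ge1-C\omega^{1/3}$. Let
$\omega\to0$.

If $s$ is not an even integer, take instead $F_0=\R$ and the pair in
Lemma~\ref{lem:pairs}(b). For $H\ge\mathcal D^2$, \eqref{eq:m} gives
$m\le C_\omega H^C$ with $C=C(s,\gamma)$. Consequently
\[
\mathcal D\log m/H\le H^{-1/2}\log(C_\omega H^C).
\]
The second bound in \eqref{eq:two-bounds} is therefore at most $\omega/2$ for
$H=\lceil C_\omega'\mathcal D^2\rceil$, with $C_\omega'$ large. Then $m$ is at
most a constant, depending on $(\omega,s,\gamma)$, times $n^{C'(s,\gamma)}$.
Lemmas~\ref{lem:hidden} and \ref{lem:entropy}(d) give
$\Mm_n(\ell_s^p,\gamma)\ge1-C\omega^{1/3}$ for every $p\ge m$. Renaming
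$\omega$ completes the proof.
\end{proof}

\subsection{Supercritical entropy and the remaining proofs}

\begin{proposition}[Sparse hidden factors]
\label{prop:sparse}
If $2\le s<\infty$ and $\gamma\ge2q$, or if $s=\infty$ and $\gamma>2$, then
$\sup_p\Mm_n(\ell_s^p,\gamma)=1$ for all $n$. If $2\le s<\infty$ and
$\gamma>2q$, the conclusion of Theorem~\ref{thm:dimension} holds.
\end{proposition}

\begin{proof}
First let $s<\infty$. Put $\vartheta=\max\{1/s-\alpha,1/(4s)\}$. The condition
$\gamma\ge2q$ gives $2s\vartheta\le1$, with strict inequality if $\gamma>2q$.
Define
\[
\sigma_i=\kappa i^{-\vartheta},\qquad\kappa=c\,\omega^2/\sqrt n,\qquad
\Gamma=\diag(\sigma_i^2),\qquad T=\sum_{i\le p}\sigma_i^{2s}.
\]
For small $c=c(s,\gamma)$, Lemma~\ref{lem:entropy}(c) gives
$\ent(\Gamma)\le\omega/\sqrt n$. Choose $p$ so that $T\ge C_\omega n^s$, where
$C_\omega\ge1$ is large. This is possible because $2s\vartheta\le1$. When the
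inequality is strict, it holds once $p\ge C_\omega'n^{2s/(1-2s\vartheta)}$.

Let $\pi_i=a^sn^{s/2}\sigma_i^s/T$, so that $\sum_i\pi_i^2\le n^s/T\le1$.
Independently, let $v_i=\pm\sigma_i/\sqrt n$ with probability $\pi_i/2$ each,
and let $v_i=0$ otherwise. Then $\norm v^s$ has mean $a^s$ and variance at most
$(\kappa/\sqrt n)^s\le\kappa^2/n$. Chebyshev's inequality gives (H1) when $c$
is small.

Given $\zeta$, compare the law of $(x_0,\ldots,x_n)$ with its law when $v=0$.
The coordinates are independent, and the $\chi^2$ divergence is
\[
\prod_i\bigl[1+\pi_i^2\{\cosh(|\zeta|^2/n)-1\}\bigr]-1
\le\exp\{C_\omega^{-1}\cosh(|\zeta|^2/n)\}-1.
\]
Except with probability $\omega^3$, we have $|\zeta|^2/n\le2/\omega^3$. For
large $C_\omega$, the design can therefore be coupled to equal an array
independent of $(\zeta,y^\circ)$, except with probability $2\omega^3$. Now
\eqref{eq:coupling} gives (H2), and Lemma~\ref{lem:hidden} applies.

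For $s=\infty$, let $v$ be $a$ times a uniformly chosen coordinate vector. Let
$\Gamma=\sigma^2I_p$, where $\sigma=(\log p)^{-\vartheta}$ and
$1/\gamma<\vartheta<1/2$. By Lemma~\ref{lem:entropy}(b),
$\ent(\Gamma)\le C\sigma(\log2p)^{1/\gamma}\to0$ as $p\to\infty$. Given
$\zeta$, the corresponding $\chi^2$ divergence is
$\{\exp(a^2|\zeta|^2/\sigma^2)-1\}/p$, which also tends to zero. By dominated
convergence of the total variation distance, (H1) and (H2) hold for large $p$.
In both cases, let $\omega\to0$ for the first assertion.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:dimension}]
Under Assumption~\ref{ass:sums}, every $\ell_s^p$ embeds isometrically in a
member of $\mathcal F$. Theorem~\ref{thm:main}(ii) and
Theorem~\ref{thm:dimension} follow from Propositions~\ref{prop:nonpoly} and
\ref{prop:sparse} and Lemma~\ref{lem:entropy}(d). The upper bound in
Theorem~\ref{thm:main}(i) is Theorem~\ref{thm:upper}(ii), applied to two halves
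of the sample. For $n<6$, use the zero predictor.

For the lower bound in (i), work in $\ell_s^N$ with
$N=\lceil n^{\gamma/(2+\gamma)}\rceil$. Here $\vartheta=1/s-\alpha>0$. For small
$c$, the covariance
$\Sigma=c^2N^{-2\vartheta}I_N\preceq c^2\diag(i^{-2\vartheta})$ has
$\ent(\Sigma)\le1$, by Lemma~\ref{lem:entropy}(c). Since $\Sigma$ is fixed, any
predictor may be replaced by its $L_2$ projection on the linear functions.

Let $\beta^\star$ range over $\{\pm N^{-1/q}\}^N$. Neighboring vertices have
squared $\Sigma$-distance $4c^2N^{-1-2/\gamma}\le4c^2/n$. The divergence between
their sample laws is thus at most $2c^2$. Assouad's lemma
\citep[Chapter 2]{tsybakov2009} gives a risk of at least $c'N^{-2/\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:balls} and \ref{cor:banach}]
The covariate norms in Corollary~\ref{cor:balls} are $\ell_s$,
$\ell_s(\ell_2)$, and Schatten-$s$. They satisfy Assumption~\ref{ass:sums}, by
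concatenation or block-diagonal embedding. They are $s$-polynomial when $s$ is
even, and $2s/(s-1)=2q$.

For Corollary~\ref{cor:banach}, let $s$ be either the supremum of the types of
$E$, which lies in $[1,2]$, or the infimum of its cotypes, which lies in
$[2,\infty]$. By the theorem of \citet{maurey1976}, $E$ contains every
$\ell_s^p$ with distortion arbitrarily close to one.
Lemma~\ref{lem:entropy}(d) gives $\sup_p\Mm_n(\ell_s^p,\gamma)<1$. By
Theorem~\ref{thm:main}, $s$ is an even integer and $\gamma<2s/(s-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
Use \eqref{eq:sigma} with $F_0=\R$ and $m=p$, so that $\delta=\alpha/s$. In
\eqref{eq:factor}, take $\Gamma=\sigma^2I$, and now let
$a=1-2\ent(\Gamma)\ge1-Cp^{-\delta}$. We may assume $a>0$. For a uniform sign
vector $\varsigma$, put $v=ap^{-1/s}\varsigma$ and
$\beta^\star=p^{-1/q}\varsigma$. Then $\ent(vv^\top+\Gamma)\le1$,
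$\ip{\beta^\star}v=a$, and $\norm{\beta^\star}_\Gamma\le Cp^{-\delta}$.

The responses can be coupled to equal $y^\circ$, except with probability
$C\sqrt n\,p^{-\delta}$. Since $|\ip{\widetilde\beta}v|\le R$, this replacement
changes $\E\ip{\widetilde\beta}v$ by at most $CR\sqrt n\,p^{-\delta}$.

With the responses $y^\circ$, reveal $\zeta$ and $x_0$ as well, and put
$r=ap^{-\delta}|\zeta|$. The posterior mean of $\varsigma_i$ is
$\tanh(\varsigma_ir^2+rG_i)$, where the $G_i$ are standard Gaussian given
$\zeta$. Its absolute value is at most $r(1+|G_i|)$. So the posterior mean of
$v$ has expected $\ell_s$ norm at most $C\sqrt n\,p^{-\delta}$. By H\"older's
inequality and the coupling, $\E\ip{\widetilde\beta}v\le CR\sqrt n\,p^{-\delta}$
in the original model. Finally,
\[
\E\Risk(\widetilde\beta)\ge\E\ip{\beta^\star-\widetilde\beta}v^2
\ge(a-\E\ip{\widetilde\beta}v)_+^2.\qedhere
\]
\end{proof}

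\end{document}
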